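# A Multiscale Primal–Dual Active-Set Method for Optimal Transport with $\tilde O(\varepsilon^{-1/2})$ Pricing Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set methods for optimal transport (OT) avoid storing the cost matrix, but they must scan it repeatedly to evaluate reduced costs. With nearly linear memory, the best bound we know on the number of these pricing rounds, among bounds polylogarithmic in the problem size, is $\tilde O(1/\varepsilon)$ for additive accuracy $\varepsilon$. We reduce it to $\tilde O(1/\sqrt\varepsilon)$. For any $m\times n$ cost matrix with entries in $[0,1]$ and any probability marginals, our randomized method returns, with high probability, a feasible plan and a feasible dual solution whose values differ by at most $\varepsilon$. In real arithmetic it uses $\tilde O(m+n)$ memory, $\tilde O(mn/\sqrt\varepsilon)$ work and $\tilde O(1/\sqrt\varepsilon)$ parallel depth, with the plan represented implicitly. The method replaces the entrywise centrality condition of interior-point methods by a spectral condition on a sparse active set. Two entropy estimates show that polylogarithmically many active-set updates restore this condition whenever the duality gap is halved. In the same model, a $(1-\varepsilon)$-approximate maximum bipartite matching can be computed in $\tilde O(1/\sqrt\varepsilon)$ passes with memory nearly linear in the number of vertices. The hidden logarithmic factors are large, and the results are theoretical.

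## 1 Introduction

A discrete OT problem with $m$ sources and $n$ targets has $mn$ variables, yet it has an optimal plan with fewer than $N:=m+n$ positive entries. Large-scale solvers therefore work on a sparse active set and generate costs on demand [19, 20, 21]. To update the active set or certify a solution, they evaluate the reduced costs of all pairs. We call such a scan a *pricing round*.

Pricing can dominate the computation. Sun, Zhang, Diao and Dai [20] solve a problem on a $2048\times2048$ grid in 4701 seconds, of which their interior-point relaxation solver takes 1480. They attribute most of the overhead on large grids to reduced-cost evaluations. Their experiments show few active-set updates and iteration counts that barely depend on the resolution, but their analysis of the outer loop gives only finite termination. This raises a basic question: how many pricing rounds does accuracy $\varepsilon$ require when memory is nearly linear in $N$?

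**Table 1.** Bounds for additive accuracy $\varepsilon$ and costs in $[0,1]$.

| Method | Scans or iterations | Memory |
|---|---|---|
| Sinkhorn [2, 8] | $\tilde O(\varepsilon^{-2})$ | $O(N)$ |
| Area-convex extragradient [4, 11] | $\tilde O(\varepsilon^{-1})$ | $O(N)$ |
| Streaming interior point, for matching [16] | $\tilde O(\sqrt{mn})$ | $\tilde O(N)$ |
| Weighted path following [15] | $\tilde O(\sqrt N)$ | $\tilde O(mn)$ |
| This paper | $\tilde O(\varepsilon^{-1/2})$ | $\tilde O(N)$ |

Table 1 contains two kinds of earlier guarantees. First-order methods depend only logarithmically on $N$, and their best rate is the $\tilde O(1/\varepsilon)$ of Jambulapati, Sidford and Tian [11]. Interior-point methods depend logarithmically on $1/\varepsilon$ but polynomially on $N$. Almost-linear-time flow algorithms [5, 6] are faster sequentially, but they store the whole graph and give no comparable bound on scans or depth.

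The special case of bipartite matching has been studied extensively in the semi-streaming model. There the best published bounds we know are $\tilde O(1/\varepsilon)$ passes for a $(1-\varepsilon)$-approximation [3, 4] and $N^{3/4+o(1)}$ passes for an exact solution [4].

We retain three elements of [20]: costs generated on demand, adaptive active sets, and sparse normal matrices. Our scales are magnitudes of reduced costs, so no geometry is needed. Our contributions are as follows.

- **Algorithmically,** we use the active set to precondition the full dual problem. It need not contain an optimal support. Instead, its normal matrix dominates that of every fractional matching weighted by inverse reduced costs.
- **Structurally,** we construct such a set with $\tilde O(N)$ edges. Every edge that we test either acquires a large reduced cost in a nearly optimal dual solution or carries mass in a nearly optimal plan. Each outcome increases an entropy bounded by $\log N$.
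- **In complexity,** we prove the last row of Table 1 for a randomized method in real arithmetic, with depth $\tilde O(\varepsilon^{-1/2})$ and nearly linear work per round (Theorem 1). For bipartite matching we obtain $\tilde O(\varepsilon^{-1/2})$ passes, and $\tilde O(\sqrt N)$ passes for an exact solution (Corollary 1). In contrast, adding only violated constraints can require $\Omega(1/\varepsilon)$ rounds from an unfavorable initial set (Proposition 1).

Several ideas come from earlier work. Acceleration with Laplacian solves appears in [14] for undirected flows. The random walk and its entropy come from cut-matching games [12, 13], and weight doubling comes from Clarkson [7]. Our penalty evaluation is related to methods for positive linear programs [1] and to the rounding condition of [9].

Section 2 fixes the model, and Section 3 develops the graph estimates. Section 4 presents the method, Section 5 analyzes it, and Section 6 concludes. Three auxiliary proofs are deferred to the Appendix.

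**Notation.** Let $\varepsilon\in(0,1)$ and $\Lambda=\log(2N/\varepsilon)$. The symbol $\tilde O$ hides powers of $\Lambda$. "With high probability" means with failure probability at most $e^{-C\Lambda}$ for any prescribed constant $C$. Inequalities and quotients of vectors are componentwise, and $\circ$ is the componentwise product. We write $a(Z)=\sum_{v\in Z}a_v$ and $\|\xi\|_M^2=\xi^\top M\xi$. The entropy $H$ uses natural logarithms.

## 2 Preliminary

Let $\mathcal U$ and $\mathcal V$ be the source and target sets, with probability marginals $\mu$ and $\nu$, and put $b=(\mu,\nu)$. The edge list $\mathcal E$ contains each pair in $\mathcal U\times\mathcal V$ once or twice. Repeated pairs are used only in Corollary 1. Let $A$ be the unsigned incidence matrix and let $c\in[0,1]^{\mathcal E}$. We consider
$$
\mathrm{OPT}=\min\{c^\top x: Ax=b,\ x\ge0\}=\max\{b^\top\lambda: s(\lambda):=c-A^\top\lambda\ge0\}.
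$$

A pricing round scans $\mathcal E$ in any order and performs $\tilde O(1)$ operations per edge, using its cost and stored data. Memory is counted in real numbers. Arithmetic, comparisons, elementary functions and uniform sampling have unit cost.

Define
$$
\mathrm{val}(x)=c^\top x+2\|Ax-b\|_1,\qquad \mathrm{gap}(x,\lambda)=\mathrm{val}(x)-b^\top\lambda .
$$
Both functions are convex. A feasible $\lambda=(\alpha,\beta)$ is *normalized* if $-1\le\alpha\le0\le\beta\le1$. In that case $s(\lambda)\le2$.

**Lemma 1.** *Let $x\ge0$ and let $\lambda$ be feasible.*

1. *In $O(1)$ rounds, $\lambda$ can be normalized without decreasing $b^\top\lambda$.*
2. *In $O(1)$ rounds, $x$ can be turned into a feasible plan of cost at most $\mathrm{val}(x)$. In particular, $\mathrm{val}(x)\ge\mathrm{OPT}$.*
3. *If $\lambda$ is normalized, then $x^\top s(\lambda)\le\mathrm{gap}(x,\lambda)$.*

*Proof.* For the first claim, replace $\alpha_u$ by $\min_{e=uv}(c_e-\beta_v)$. These numbers differ by at most one. Shift $\alpha$ and $\beta$ in opposite directions so that $\max\alpha=0$, and then replace $\beta_v$ by $\min_{e=uv}(c_e-\alpha_u)$.

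For the second, use the rounding of [2]. Scale down overfull rows and then overfull columns. The missing mass is at most $2\|Ax-b\|_1$, and a product coupling of the deficits supplies it.

The third claim follows from $\|\lambda\|_\infty\le1$. ∎

Mixing each marginal with the uniform distribution, with weight $\varepsilon/24$, changes the gap of any pair with normalized $\lambda$ by at most $\varepsilon/2$. We therefore assume that $b_{\min}:=\min_v b_v\ge\varepsilon/(24N)$ and aim for gap $\varepsilon/2$. Fix a normalized dual optimum $\lambda^*$.

For $a>0$ and $y\ge0$, let
$$
\mathcal M(a)=\{y\ge0:Ay\le a\},\qquad L(y)=A\,\mathrm{diag}(y)A^\top .
$$
Thus $\mathcal M(a)$ is the set of fractional matchings with capacities $a$. For a vertex vector $\xi$, its *signed version* $f$ equals $\xi$ on $\mathcal U$ and $-\xi$ on $\mathcal V$. Then
$$
\xi^\top L(y)\xi=\sum_{e=uv}y_e(f_u-f_v)^2,\qquad L(y)\preceq2\,\mathrm{diag}(a)\quad\text{for }y\in\mathcal M(a).
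$$

The next example applies to any rule that solves the restricted problem and then adds only violated edges, including the update rule of [20, Algorithm 2].

**Proposition 1.** *For every $k\ge1$ there are an instance and a feasible initial active set for which such a rule needs $k$ updates to reach error below $1/(2k+2)$.*

*Proof.* Take sources $u_0,\dots,u_k$ and targets $v_1,\dots,v_{k+1}$. In units of $1/(2k+2)$, give $u_0$ mass $1$, every other source mass $2+1/k$, and every target mass $2$. The edges $u_iv_i$ and $u_iv_{i+1}$ cost zero, and all others cost one. Then $\mathrm{OPT}=0$.

Let $\mathcal N_j$ contain all $u_iv_i$, all $u_iv_{k+1}$, and the edges $u_iv_{i+1}$ with $i\ge j$. For $1\le j\le k$, consider the following plan on $\mathcal N_j$. A source $u_i$ with $i<j$ fills $v_i$ if $i\ge1$, and sends its remaining mass to $v_{k+1}$. A source $u_i$ with $i\ge j$ sends $(i-j+1)/k$ units to $v_{i+1}$ and the rest to $v_i$.

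The support is a spanning tree. Up to a shift, its unique complementary multiplier has $\alpha_i=1$ and $\beta_i=-1$ for $i<j$, and is zero elsewhere. This multiplier violates only $u_{j-1}v_j\notin\mathcal N_j$. Hence the plan is optimal on $\mathcal N_j$, and the next active set is $\mathcal N_{j-1}$. Starting from $\mathcal N_k$, the cost stays at least $1/(2k+2)$ until $\mathcal N_0$ is reached. ∎

## 3 Exploiting the Graph Structure of Reduced Costs

### 3.1 Spectral Centrality

**Definition 1.** A triple $(\bar x,\bar z,\bar\lambda)$ is *$(g,K)$-centered* if $0\le\bar z\le\bar x$, $\bar s:=s(\bar\lambda)>0$, $\mathrm{gap}(\bar x,\bar\lambda)\le g$, and
$$
L(y/\bar s)\preceq\frac Kg\,M\quad\text{for all }y\in\mathcal M(b),\qquad\text{where } M:=L(\bar z)+g\,\mathrm{diag}(b). \tag{1}
$$
The *active set* is the support of $\bar z$.

The corresponding entrywise condition would be $\bar x_e\bar s_e\ge gy_e/K$. For a feasible plan with uniform marginals and $m=n$, summing it over all edges forces $K\ge n$. We will maintain (1) with $K=\tilde O(1)$.

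### 3.2 Selecting Edges

The following routine finds a sparse fractional matching and a vertex cover of comparable weight. Its proof is in Appendix A.

**Lemma 2.** *Suppose membership in $\mathcal R\subseteq\mathcal E$ can be tested in $\tilde O(1)$ operations, and $e^{-O(\Lambda)}\le a\le1$. In $O(\Lambda)$ rounds one can find, with high probability, a vector $y\in\mathcal M(a)$ supported on $O(N\Lambda)$ edges of $\mathcal R$, and a set $Z$ of endpoints of edges in $\mathcal R$, such that $Z$ meets every edge of $\mathcal R$ and $a(Z)\le16\|y\|_1$.*

### 3.3 Two Entropy Estimates

The first estimate limits how often new dual solutions can raise reduced costs that were previously small.

**Lemma 3.** *Let $\theta>0$, let $\lambda^0,\dots,\lambda^k$ be feasible, and let $y^1,\dots,y^k\in\mathcal M(a)$. Suppose that every edge $e$ in the support of $y^j$ satisfies*
$$
\sum_{i<j}s_e(\lambda^i)<\theta\quad\text{and}\quad s_e(\lambda^j)\ge5\theta .
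$$
*Then $\sum_j\|y^j\|_1\le2\|a\|_1\log N$.*

*Proof.* Let $f^j$ be the signed version of $\lambda^j-\lambda^{j-1}$. For $e=uv$ we have $|f^j_u-f^j_v|=|s_e(\lambda^j)-s_e(\lambda^{j-1})|$. Draw independent uniform shifts $\omega_j\in[0,1]$ and label the vertices by
$$
Y_j(v)=\lfloor f^j_v/(4\theta)+\omega_j\rfloor .
$$
Call the level sets of $(Y_1,\dots,Y_{j-1})$ the *cells* at time $j$.

Let $e=uv$ belong to the support of $y^j$. Since $\sum_{1\le i<j}|f^i_u-f^i_v|<2\theta$, its endpoints share a cell with probability at least $1/2$. Since $|f^j_u-f^j_v|\ge4\theta$, their labels $Y_j$ always differ.

Fix the shifts and sample a vertex from $a/\|a\|_1$. In each cell choose a label $Y_j$ of greatest weight, and let $S_j$ contain the vertices with any other label. The entropy of a distribution is at least one minus its largest probability, so
$$
\|a\|_1\,H(Y_j\mid Y_1,\dots,Y_{j-1})\ge a(S_j).
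$$
Every edge of $y^j$ that lies within a cell meets $S_j$. These edges therefore have total weight at most $a(S_j)$. Averaging over the shifts shows that the left side has mean at least $\|y^j\|_1/2$. By the chain rule, the conditional entropies sum to at most $\log N$. ∎

The second estimate concerns edges that enter the active set. For $h\in\mathcal M(a)$, let $W(h)$ be the transition matrix that leaves a vertex $u$ along an incident edge $e$ with probability $h_e/(2a_u)$ and otherwise stays at $u$. The measure $a$ is stationary for $W(h)$.

**Lemma 4.** *Let $h^1,\dots,h^k\in\mathcal M(a)$, $P^0=I$ and $P^j=W(h^j)P^{j-1}$. Denote row $u$ of $P^j$ by $P^j_u$.*

1. *If, for each $j$, every edge $uv$ in the support of $h^j$ satisfies $\|P^{j-1}_u-P^{j-1}_v\|_1\ge1/2$, then $\sum_j\|h^j\|_1\le16\|a\|_1\log N$.*
2. *If $y\in\mathcal M(a)$ is supported on edges $uv$ with $\|P^j_u-P^j_v\|_1\le1$, then $L(y)\preceq4j\,L(h^1+\dots+h^j)$.*

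*Proof.* For the first claim, write $P=P^{j-1}$. The row $P^j_u$ is a mixture of the distributions $(P_u+P_v)/2$, with weights $h^j_{uv}/a_u$, and of $P_u$. By concavity and Pinsker's inequality, $\sum_ua_uH(P_u)$ increases at step $j$ by at least
$$
\sum_{e=uv}h^j_e\Big[2H\big(\tfrac{P_u+P_v}2\big)-H(P_u)-H(P_v)\Big]\ge\frac14\sum_{e=uv}h^j_e\|P_u-P_v\|_1^2\ge\frac{\|h^j\|_1}{16}.
$$
This sum of entropies always lies in $[0,\|a\|_1\log N]$.

For the second claim, let $f$ be the signed version of $\xi$ and put $Q_u=\sum_wP^j_{uw}(f_u-f_w)^2$. The Cauchy–Schwarz inequality along the $j$ steps of the stationary walk gives
$$
\sum_ua_uQ_u\le j\,\xi^\top L(h^1+\dots+h^j)\xi .
$$
If $\|P^j_u-P^j_v\|_1\le1$, the weights $\min\{P^j_{uw},P^j_{vw}\}$ sum to at least $1/2$. Averaging $(f_u-f_v)^2\le2(f_u-f_w)^2+2(f_v-f_w)^2$ against them gives $(f_u-f_v)^2\le4(Q_u+Q_v)$. Multiply by $y_e$, sum, and use $Ay\le a$. ∎

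The matrix $P^j$ is never formed. Following Indyk [10], draw $O(\Lambda)$ fresh vectors $\omega$ with independent standard Cauchy entries and store the products $P^j\omega$. Each difference $(P^j\omega)_u-(P^j\omega)_v$ is Cauchy with scale $\|P^j_u-P^j_v\|_1$. An edge *passes the link test* if the median absolute difference is at most $3/4$. By a Chernoff bound, with high probability all passing edges have scale at most $1$ and all other edges have scale at least $1/2$.

## 4 A Multiscale Primal–Dual Active-Set Method

Fix a $(g,K)$-centered triple with $\varepsilon/2<g\le8$, $1\le K=\tilde O(1)$, and $\tilde O(N)$ active edges. Let $\eta\le1/48$ be a small absolute constant, chosen in Proposition 2.

### 4.1 A Smooth Penalty

We need a penalty for negative reduced costs whose curvature is controlled by fractional matchings, so that (1) applies. Set
$$
p=\lceil C_0\Lambda\rceil,\qquad\gamma=\frac{b_{\min}}{pN^2},\qquad r_0=\eta g,
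$$
where the constant $C_0$ is sufficiently large in terms of $\eta$. For $s\in\mathbb R^{\mathcal E}$, a vertex vector $r>0$ and an edge $e=uv$, define
$$
\rho_e=r_u+r_v+\tfrac\eta2\bar s_e,\qquad t_e=\frac{\max\{-s_e,0\}}{\rho_e},\qquad\pi_e=\gamma p\,t_e^{p-1},
$$
$$
\Omega(r)=\sum_vb_v\int_{r_0}^{r_v}\min\{\log(\tau/r_0),p\}\,d\tau,
$$
$$
\Psi(s,r)=\Omega(r)+\gamma\sum_e\rho_et_e^p,\qquad\Phi(s)=\min_{r>0}\Psi(s,r).
$$
The vector $r$ will determine how far the dual variables are lowered to restore feasibility.

The edge terms are perspectives of a convex function, so $\Psi$ is jointly convex. Their sum has gradient $-\pi$ in $s$ and gradient $-G$ in $r$, where
$$
G_v=\gamma(p-1)\sum_{e\ni v}t_e^p .
$$
We have $\Omega\ge0$. Since the integrand is at least $2$ for $\tau\ge e^2r_0$, we also have
$$
\Psi(s,r)\ge2b^\top r-30\eta g. \tag{2}
$$

**Lemma 5.** *The function $\Phi$ is convex and vanishes for $s\ge0$. Moreover:*

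1. *The minimum defining $\Phi(s)$ is attained, and every minimizer satisfies $t\le2$. The function $\lambda\mapsto\Phi(s(\lambda))$ is $O(p^2K/(\eta g))$-smooth in $\|\cdot\|_M$.*
2. *If $s\ge-r_0e^{p-1}$ and $\zeta=e^{-O(\Lambda)}$, then $\tilde O(1)$ rounds produce $r$ such that $t\le2$ and*
$$
\Phi(s')\ge\Psi(s,r)-\pi^\top(s'-s)-\zeta\qquad\text{for all }s'. \tag{3}
$$

*Proof.* Partial minimization preserves convexity, and $r=r_0\mathbf 1$ gives value zero when $s\ge0$. A minimizer exists because $\Omega$ is coercive and its derivative tends to $-\infty$ at zero.

At a minimizer $G=\nabla\Omega\le pb$. Hence $t_e^p\le2/\gamma\le2^p$. Also, $t_e^{p-2}\le1+t_e^p$ gives
$$
\gamma p\sum_{e\ni v}t_e^{p-2}\le b_v+2G_v\le3pb_v .
$$
Thus the numbers $y_e=\gamma t_e^{p-2}/3$ form a vector in $\mathcal M(b)$.

With this $r$ fixed, $\Psi(s(\cdot),r)$ is a twice differentiable majorant that touches $\Phi(s(\cdot))$ at the given point. Its Hessian there is at most $(6p^2/\eta)L(y/\bar s)$, which is at most $6p^2KM/(\eta g)$ by (1). Such a majorant exists at every point, so the smoothness bound follows. The second claim is proved in Appendix B. ∎

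### 4.2 Solving a Subproblem

The next result both reduces the gap and tests a given set of edges.

**Proposition 2.** *Let $\theta>0$. Let $y\in\mathcal M(b)$ satisfy $\theta\|y\|_1\le3\eta g$ and be supported on $\tilde O(N)$ edges with $\bar s_e\le\theta$. In $\tilde O(g^{-1/2})$ rounds and linear solves with $M$, one can find $x^+\ge0$ and a feasible $\lambda^+$ such that $\mathrm{gap}(x^+,\lambda^+)\le g/8$ and*
$$
s_e(\lambda^+)\ge5\theta\quad\text{or}\quad x^+_e\ge y_e\qquad\text{for every }e. \tag{4}
$$

We denote this operation by $\mathrm{Probe}(y,\theta)$.

*Proof.* Let $\lambda^c$ be the normalization of $\bar\lambda$. Write $s^c=s(\lambda^c)$ and $s^*=s(\lambda^*)$. We minimize
$$
F(\lambda)=-b^\top\lambda+\Phi(s(\lambda))+\frac1\theta\sum_ey_e\max\{7\theta-s_e(\lambda),0\}^2+\frac\eta2\|\lambda-\lambda^c\|_M^2 .
$$
In this proof, the constants in $O(g)$ and $O(\eta g)$ do not depend on $\eta$.

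*Bounds on $F$.* Both $s^c$ and $s^*$ have entries in $[0,2]$. Since $\bar z\le\bar x$, Lemma 1 yields
$$
\|\lambda^*-\lambda^c\|_M^2\le2\bar x^\top(s^*+s^c)+2g\le6g .
$$
Consequently,
$$
F(\lambda^*)\le-\mathrm{OPT}+O(\eta g),\qquad F(\lambda^c)\le-\mathrm{OPT}+O(g). \tag{5}
$$
For any $\lambda$ and any $r$ with $t\le2$, we have $s(\lambda-2r)\ge-\eta\bar s$. Therefore
$$
\lambda^+=\frac{\lambda-2r+\eta\bar\lambda}{1+\eta}
$$
is feasible. Since $b^\top\lambda^+-b^\top\bar\lambda\le g$,
$$
b^\top(\lambda-2r)\le b^\top\lambda^++\eta g\le\mathrm{OPT}+\eta g. \tag{6}
$$
Together with (2), this gives $F\ge-\mathrm{OPT}-O(\eta g)$ everywhere.

*Minimizing $F$.* The third term of $F$ has curvature at most $2L(y)/\theta\preceq2L(y/\bar s)$. By (1) and Lemma 5, $F$ is $\eta$-strongly convex in $\|\cdot\|_M$ with condition number at most $\kappa=\tilde O(1/g)$.

Run Nesterov's method in this norm from $\lambda^c$. If the gradient errors have dual norm at most $\zeta'$, its objective error after $k$ steps is
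$$
O\big((1-\kappa^{-1/2})^k(F(\lambda^c)-\min F)+\kappa\zeta'^2/\eta\big);
$$
see [18, Proposition 4].

For small $\zeta'$, this bound and strong convexity show inductively that all iterates and query points satisfy $\|\lambda-\lambda^c\|_M^2=O(g/\eta)$. They therefore satisfy $\|\lambda\|_\infty=O((\eta b_{\min})^{-1/2})$, so the second part of Lemma 5 applies for large $C_0$. By (3) it supplies a $\zeta$-subgradient. For a convex function with smoothness constant $\eta\kappa$, such a vector is within dual distance $\sqrt{2\eta\kappa\zeta}$ of the gradient.

The eigenvalues of $M$ lie between $e^{-O(\Lambda)}$ and $O(1)$. Inexact solves with $M$ can thus be counted as further gradient errors. Any prescribed accuracy $e^{-O(\Lambda)}$ in the objective and gradient is reached in $\tilde O(g^{-1/2})$ steps.

Let $\lambda$ be the final point, with associated vectors $r$ and $\pi$. Put
$$
s=s(\lambda),\qquad\xi=\lambda-\lambda^c,\qquad z_e=\frac{2y_e}\theta\max\{7\theta-s_e,0\}.
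$$
We take $\zeta\le\eta g$ and choose the accuracy so that $F(\lambda)\le\min F+\eta g$ and
$$
\|d\|_1+|d^\top\lambda|\le\eta g,\qquad\text{where }d:=A(\pi+z)+\eta M\xi-b. \tag{7}
$$

*The dual solution.* Combining (2), (3) at $s'=s$, (5) and (6) gives
$$
(\mathrm{OPT}-b^\top\lambda^+)+\frac\eta2\|\xi\|_M^2\le O(\eta g). \tag{8}
$$
In particular, $\|\xi\|_M^2=O(g)$.

*The primal solution.* Let $\Delta=A^\top\xi=s^c-s$, and let $\Delta'$ be $\Delta$ with its entries clipped to $[-1,1]$. Define
$$
x''=\pi+z+\eta\bar z\circ\Delta,\qquad x'=\pi+z+\eta\bar z\circ\Delta',\qquad x^+=\frac{x'+\eta\bar x}{1+\eta}.
$$
Since $\bar z\le\bar x$, we have $x^+\ge z/(1+\eta)\ge0$. By (7), $Ax''=b+d-\eta g\,b\circ\xi$. Hence (8) implies
$$
\|Ax''-b\|_1=O(\eta g),\qquad\|x'-x''\|_1\le\eta\sum_e\bar z_e\Delta_e^2=O(\eta g).
$$
Using $c=s+A^\top\lambda$, we expand
$$
c^\top x''=b^\top\lambda+\pi^\top s+z^\top s+\eta\sum_e\bar z_e\Delta_e(s^c_e-\Delta_e)-\eta g\sum_vb_v\xi_v(\lambda^c_v+\xi_v)+d^\top\lambda .
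$$
The terms are bounded as follows.

- Taking $s'=0$ in (3) and using (2) gives $\pi^\top s\le-2b^\top r+O(\eta g)$.
- The definition of $z$ gives $z^\top s\le25\theta\|y\|_1=O(\eta g)$.
- We have $\Delta_e(s_e^c-\Delta_e)\le(s_e^c)^2/4\le s_e^c/2$, and $\bar z^\top s^c\le g$.
- We have $-\xi_v(\lambda^c_v+\xi_v)\le1/4$.

By (6) and (7), $c^\top x''\le\mathrm{OPT}+O(\eta g)$. The same bound follows for $\mathrm{val}(x')$, and then for $\mathrm{val}(x^+)$ by convexity. With (8), we obtain $\mathrm{gap}(x^+,\lambda^+)=O(\eta g)$. We fix $\eta$ so that this is at most $g/8$.

Finally, if $s_e\ge6\theta$, then $s_e(\lambda^+)\ge6\theta/(1+\eta)\ge5\theta$. Otherwise $z_e\ge2y_e$, so $x^+_e\ge y_e$. This proves (4). ∎

### 4.3 Multiscale Active-Set Updates

One probe reduces the gap, but its output need not satisfy (1). Algorithm 1 restores this condition scale by scale. At each scale it probes matchings of undecided edges until those edges have a light vertex cover. It then doubles the capacities on the cover and starts a new epoch.

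**Algorithm 1. Halving the gap and restoring centrality**

**Step 0.** Input a $(g,K)$-centered triple. Let $q$ be the least integer with $2^q\eta g\ge1$. Compute $(x^\circ,\lambda^\circ)=\mathrm{Probe}(0,1)$. Start a list $\mathcal L$ with the pairs $(\bar x,\bar\lambda)$ and $(x^\circ,\lambda^\circ)$. Throughout, let $\ell=\sum_{(x,\lambda)\in\mathcal L}s(\lambda)$. Set $i=0$.

**Step 1 (new scale).** Set $\theta=2^i\eta g$ and $a=2^{-i}b$, and mark all edges as unlinked. A vertex $v$ is *full* if $a_v=b_v$. An edge $e$ is *open* if it is unlinked, has no full endpoint, and satisfies $\ell_e<\theta$.

**Step 2 (new epoch).** Set $P=I$.

**Step 3.** Apply Lemma 2 to the open edges to obtain $y$ and $Z$. If $a(Z)\le\|a\|_1/(2q)$, go to Step 5.

**Step 4.** Append $(x,\lambda)=\mathrm{Probe}(y,\theta)$ to $\mathcal L$. Store the restriction $h$ of $y$ to the edges with $s_e(\lambda)<5\theta$. Replace $P$ by $W(h)P$, and mark as linked all edges that pass a fresh link test. Return to Step 3.

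**Step 5.** Double $a_v$ for $v\in Z$. If fewer than $2q$ epochs have been completed at this scale, return to Step 2.

**Step 6.** Append $(x^\circ,\lambda^\circ-\theta\mathbf 1_X)$ to $\mathcal L$, where $X$ is the set of full vertices. If $i<q$, increase $i$ by one and return to Step 1.

**Step 7.** Let $J$ be the length of $\mathcal L$. Output $(\hat x,\hat z,\hat\lambda)$, where $(\hat x,\hat\lambda)$ is the average of $\mathcal L$ and $\hat z$ is the sum of all stored vectors $h$, divided by $J$.

All probes use the input triple. The values $\ell_e$ and the link marks are evaluated on demand from the stored multipliers and sketches.

## 5 Convergence Analysis

**Proposition 3.** *Under the assumptions of Section 4, with high probability Algorithm 1 terminates with $J=O(\Lambda^4)$. Its output is $(g/2,\,4J^4/\eta)$-centered and has $\tilde O(N)$ active edges.*

The bound on the new centrality parameter does not involve $K$, so it does not deteriorate when the algorithm is repeated.

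*Proof.* Assume that all randomized subroutines succeed.

*The probes are valid.* The set $Z$ contains no full vertex, so $2^{-i}b\le a\le b$ throughout scale $i$. Each of the $2q$ epochs multiplies $\|a\|_1$ by at most $1+1/(2q)$. Therefore
$$
\theta\|a\|_1\le6\eta g. \tag{9}
$$
It follows that $y\in\mathcal M(b)$ and $\theta\|y\|_1\le3\eta g$. Open edges satisfy $\bar s_e\le\ell_e<\theta$, so Proposition 2 applies.

*Each epoch is short.* Let $y^j$, $h^j$ and $\lambda^j$ be the vectors produced in one epoch, and put $\lambda^0=\bar\lambda$. Lemma 3 applies to the vectors $y^j-h^j$. The first part of Lemma 4 applies to the vectors $h^j$, because open edges failed the latest link test, and distinct rows of $I$ have distance two. Hence
$$
\sum_j\|y^j\|_1\le18\|a\|_1\log N .
$$
Whenever Step 4 is executed, $\|y^j\|_1\ge a(Z)/16>\|a\|_1/(32q)$. An epoch therefore contains at most $576q\log N$ probes. There are $2q(q+1)$ epochs and $q=O(\Lambda)$, so $J=O(\Lambda^4)$. Lemma 2 then bounds the size of the active set.

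*No edge is open at the end of a scale.* The set of open edges only shrinks during a scale. If an edge stayed open, one of its endpoints would be doubled in each of the $2q$ epochs. Some endpoint would then be doubled at least $q\ge i$ times and become full, a contradiction.

*The gap is halved.* All multipliers in $\mathcal L$ are feasible. By (9), a pair appended in Step 6 has gap at most $g/8+6\eta g\le g/4$. Thus one pair in $\mathcal L$ has gap at most $g$, and all others have gap at most $g/4$. Since $J\ge3$, convexity gives $\mathrm{gap}(\hat x,\hat\lambda)\le g/2$. By (4), each stored $h$ is at most the corresponding $x$, so $\hat z\le\hat x$.

*Centrality is restored.* Let $\ell$ have its final value, so that $s(\hat\lambda)=\ell/J$. At scale zero all vertices are full, which gives $\ell\ge\eta g>0$.

Fix $y\in\mathcal M(b)$. For $1\le i\le q$, let $y_{(i)}$ be its restriction to the edges with
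$$
2^{i-1}\eta g\le\ell_e<2^i\eta g .
$$
Such an edge has no full endpoint at scale $i$, since Step 6 would otherwise have made $\ell_e\ge2^i\eta g$. It was not open at the end of that scale, so it must have been linked.

Let $h_{(i)}$ be the sum of the vectors $h$ stored at scale $i$. Group the edges of $y_{(i)}$ by the first link test they passed at that scale. There are at most $J$ groups, and $b\le2^ia$ in every epoch. The second part of Lemma 4 gives
$$
L(y_{(i)})\preceq4\cdot2^iJ^2\,L(h_{(i)}).
$$
On these edges $1/s_e(\hat\lambda)\le2J/(2^i\eta g)$. All remaining edges have $\ell_e\ge1$. Summing over the scales yields
$$
L\big(y/s(\hat\lambda)\big)\preceq\frac{8J^4}{\eta g}L(\hat z)+2J\,\mathrm{diag}(b)\preceq\frac{4J^4/\eta}{g/2}\Big(L(\hat z)+\frac g2\,\mathrm{diag}(b)\Big).
$$
This is (1) for the output triple. ∎

**Theorem 1.** *Let $c\in[0,1]^{\mathcal E}$, let $\mu$ and $\nu$ be probability vectors, and let $\varepsilon\in(0,1)$. In the real-arithmetic model of Section 2, a randomized algorithm returns, with high probability, a feasible plan $x$ and a feasible multiplier $\lambda$ satisfying*
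$$
c^\top x-b^\top\lambda\le\varepsilon .
$$
*It uses $\tilde O(\varepsilon^{-1/2})$ pricing rounds and $\tilde O(m+n)$ memory. With parallel access to the costs, it can be implemented with $\tilde O(mn\,\varepsilon^{-1/2})$ work and $\tilde O(\varepsilon^{-1/2})$ depth.*

*The plan is represented implicitly, and each entry can be evaluated in $\tilde O(1)$ operations. One further sequential scan produces an explicit plan of no greater cost with at most $m+n-1$ positive entries.*

*Proof.* Modify the marginals as in Section 2. The triple $(0,0,-\frac12\mathbf 1)$ has gap $5$ and reduced costs at least one, so it is $(8,2)$-centered. Apply Algorithm 1 with $g=8,4,2,\dots$ until the gap bound is at most $\varepsilon/2$. Normalize the final multiplier, and round the final primal vector to the original marginals using Lemma 1. The resulting gap is at most $\varepsilon$.

By Proposition 3, we have $K=\tilde O(1)$ throughout, and there are $\tilde O(1)$ probes in total. Each takes $\tilde O(\varepsilon^{-1/2})$ rounds. Edge selection takes $\tilde O(1)$ further rounds, and computing the sketches takes none.

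Every primal vector is a linear combination of $\tilde O(1)$ vectors $\pi$ and a vector with $\tilde O(N)$ nonzero entries. Each $\pi$ is determined by three vertex vectors. Only $\tilde O(1)$ multipliers, sketches and sparse matchings are stored. This proves the claims about memory and representation.

Each matrix $M$ is symmetric and diagonally dominant, has $\tilde O(N)$ nonzero entries, and has condition number $e^{O(\Lambda)}$. With high probability, the solver of Peng and Spielman [17] solves such a system to accuracy $e^{-O(\Lambda)}$ with $\tilde O(N)$ work and $\tilde O(1)$ depth. Our pricing rounds consist of independent edge evaluations followed by sums, minima or sampling, so each has $\tilde O(mn)$ work and $\tilde O(1)$ depth. A union bound covers all randomized calls.

For the last assertion, use streaming cycle cancelling as in [4]. Insert the entries of $x$ into a forest one at a time. Whenever a cycle appears, move mass around it in a direction that does not increase the cost, until an entry vanishes. This preserves the marginals. ∎

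**Corollary 1.** *Let a simple bipartite graph on $N$ vertices be given as an edge stream. In the same model, with $\tilde O(N)$ memory and with high probability, a $(1-\varepsilon)$-approximate maximum matching can be found in $\tilde O(\varepsilon^{-1/2})$ passes. A maximum matching can be found in $\tilde O(\sqrt N)$ passes.*

*Proof.* Let $k^*\ge1$ be the maximum matching size. By Appendix C, $O(\log N)$ passes find an induced subgraph with $O(k^*\log N)$ vertices and the same matching number. Pad its sides to a common size $k$ and use uniform marginals. Give each graph edge cost zero, and add an edge of cost one for every pair. The added edges can be generated without reading the stream.

The optimal transport value is $1-k^*/k$. Apply Theorem 1 with accuracy $\varepsilon/(C\log N)$ for a large constant $C$, keeping the original $N$ in the definition of $\Lambda$. After multiplication by $k$, the zero-cost part of the explicit plan is a fractional matching of size at least $(1-\varepsilon)k^*$. Its support is a stored forest, which contains an integral matching at least as large. Taking $\varepsilon=1/N$ gives the exact result. ∎

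## 6 Conclusion

For arbitrary costs in $[0,1]$, OT can be solved to additive accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ pricing rounds and nearly linear memory. The improvement comes from an active set that controls the curvature of all fractional matchings at once. It gives subproblems of condition number $\tilde O(1/g)$ at gap $g$.

The logarithmic powers in our analysis are large. We report no experiments and do not analyze rounding errors. It remains open whether the exponent $1/2$ can be reduced, and whether a practical active-set rule can maintain condition (1).

## Appendix: Proofs

**A. Proof of Lemma 2.** Start with $y'_e=(\min_va_v)/N^2$ on $\mathcal R$. Freeze a vertex $v$ once $(Ay')_v\ge a_v/2$. Repeatedly double $y'$ on all edges with no frozen endpoint. This preserves $Ay'\le a$, and after $O(\Lambda)$ rounds every edge of $\mathcal R$ has a frozen endpoint. The freezing times represent $y'$. The frozen set $Z$ satisfies $a(Z)\le4\|y'\|_1$.

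Retain each edge $e=uv$ of $\mathcal R$ independently with probability
$$
\chi_e=\min\Big\{1,\frac{C\Lambda y'_e}{\min\{a_u,a_v\}}\Big\},
$$
and give a retained edge the weight $y_e=y'_e/(2\chi_e)$. The expected support size is at most $C\Lambda N$.

If $\chi_e<1$, the weight is at most $\min\{a_u,a_v\}/(2C\Lambda)$. Also, $\min\{a_u,a_v\}\le2\|y'\|_1$, because one endpoint is frozen. For large $C$, Chernoff bounds give $Ay\le a$, $\|y\|_1\ge\|y'\|_1/4$, and the support bound, all with high probability. ∎

**B. Proof of the second part of Lemma 5.** Write
$$
r_v=r_0e^{k_v},\qquad D_v=G_v/b_v-k_v .
$$
For $k_v\le p$ we have $\partial\Psi/\partial r_v=-b_vD_v$. Let $\sigma_+=c_1/p^2$ and $\sigma_-=\sigma_+/(2p^3)$, where $c_1$ is a small absolute constant. Start at $k=p\mathbf 1$. In each round update all coordinates by $k_v\leftarrow k_v+\delta_v$, where
$$
\delta_v=\begin{cases}\sigma_+D_v,&D_v\ge0,\\ \sigma_-D_v,&D_v<0.\end{cases}
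$$

*Invariant.* We claim that $0\le k\le p$ and $D\le1$ throughout. If $k_v\ge p-1$, the assumption on $s$ gives $t_e\le1$ for all edges at $v$. Then $G_v\le b_v$ and $D_v<0$. This proves the claim initially.

Together with $-k_v\le D_v\le1$, the same observation shows that the bounds on $k$ are preserved, that $G\le pb$, and that $|\delta_v|\le\sigma_+$. In particular, $t\le2$.

In one update, each $r_u$ is multiplied by at least $e^{-\sigma_-p}$. Hence $G_v/b_v$ increases by at most $p(e^{\sigma_-p^2}-1)\le\sigma_+$. Since $D_v-\delta_v\le1-\sigma_+$, the bound $D\le1$ is also preserved.

*Error bound.* Put $E=\sum_vb_vr_vD_v^2$. Linearizing the convex edge terms gives
$$
\Psi(s',r')\ge\Psi(s,r)-\pi^\top(s'-s)+\big[\Omega(r')-\Omega(r)-G^\top(r'-r)\big].
$$
Since $G\le pb$, the bracket is minimized at $r'_v=r_ve^{D_v}$. Its minimum is
$$
-\sum_vb_vr_v(e^{D_v}-1-D_v)\ge-E .
$$
Thus (3) holds with $E$ in place of $\zeta$. In particular, $\Psi(s,r)-\Phi(s)\le E$.

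*Descent.* Along the segment between consecutive iterates, $r$ and $G$ change by bounded factors. The Hessian in $r$ is at most $\mathrm{diag}((b+2pG)/r)$, and hence at most $O(p^2)\,\mathrm{diag}(b/r)$. The decrease in $\Psi$ is therefore at least
$$
\sum_vb_vr_v\big[D_v(e^{\delta_v}-1)-O(p^2)(e^{\delta_v}-1)^2\big]\ge\frac{\sigma_-}4E,
$$
provided that $c_1$ is small.

It follows that $\Psi-\Phi$ contracts by the factor $1-\sigma_-/4$, and that $E\le4(\Psi-\Phi)/\sigma_-$. Initially $\Psi=e^{O(p)}$. Thus $E\le\zeta$ after $O(p^5(p+\log(1/\zeta)))$ rounds. ∎

**C. The vertex reduction in Corollary 1.** A reduction of this kind is used in [4]. Let $Z$ be the vertex set of a greedy maximal matching, so that $Z$ is a vertex cover and $|Z|\le2k^*$. Let $R$ be the least integer with $2^R>N$. For $i=1,\dots,R$, use one pass to find a maximal matching between $Z$ and the vertices outside $Z\cup T_1\cup\dots\cup T_{i-1}$. Let $T_i$ be its endpoints outside $Z$, and put $T=\bigcup_iT_i$. Then $|Z\cup T|=O(k^*\log N)$.

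Fix a maximum matching. Let $S$ be any set of vertices in $Z$ that it matches outside $Z$. Let $S_i\subseteq S$ contain those with a neighbor outside $Z\cup T_1\cup\dots\cup T_i$, so that $S_0=S$.

For $j\ge1$, maximality shows that every vertex of $S_j$ was matched in pass $j$. The vertices of $S\setminus S_i$ have distinct optimal partners in $T_1\cup\dots\cup T_i$. Hence, for each $0\le i\le R$, the set $S$ has at least
$$
|S|-|S_i|+\sum_{j=i+1}^R|S_j|
$$
neighbors in $T$.

If Hall's condition failed for $S$, we would have $|S_i|\ge1+\sum_{j>i}|S_j|$ for all $i$. This would give $|S|\ge2^R>N$, which is impossible. All outside partners can therefore be replaced by distinct vertices of $T$. ∎
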